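\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{natbib}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{proposition}{Proposition}

\newcommand{\pr}{\textup{pr}}
\newcommand{\att}{{\mathrm{ATT}}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Identification from stationary ranks under selection on both fixed effects and lagged dependent variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Difference-in-differences addresses selection on fixed effects, and lagged-dependent-variable adjustment addresses selection on past outcomes. When both kinds of selection are present, the two methods need not bracket the true effect. We show that the effect can nevertheless be identified nonparametrically from three periods. The main assumptions are that the outcome is continuous, that its untreated ranks are stationary given the fixed effect, and that treatment depends only on the fixed effect and the latest outcome. Under positivity, smoothness and tail conditions, the control units whose rank does not change determine the whole counterfactual distribution of the treated, through an ordinary differential equation. The fixed effect can have any dimension, and no additivity, Markov, reversibility or completeness assumption is needed. If treatment depends on $L$ lagged outcomes, then $L+1$ pre-treatment periods suffice under the same conditions, and $L$ do not. For one lag, a bounded outcome, and Lipschitz densities and treatment probabilities bounded away from zero, we give a counting estimator with rate $n^{-2/5}$ and prove that this rate is minimax optimal.
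\end{abstract}

\section{Introduction}

Units often enter a program both because of who they are and because of what has just happened to them. Participants in job training, for example, tend to have low earnings permanently and unusually low earnings just before enrollment \citep{ashenfelter1978}. Difference-in-differences is designed for the first kind of confounding, and adjustment for the lagged dependent variable is designed for the second. \citet{APbook} ordered the two methods in linear models, \citet{ding2019} proved the ordering nonparametrically, and \citet{park2024} placed a hybrid method between them. The resulting bracket covers the true effect if one of the methods is valid. With both kinds of confounding, typically neither is \citep{chabe2015,ghanem2026}. \citet{ding2019} left open where the effect lies in that case. They also asked what further periods can deliver in a model with both fixed effects and lagged dependent variables, noting that such a model is thought to need much stronger assumptions.

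Existing solutions follow four routes. The first imposes an additive fixed effect and linear dynamics \citep{arellano1991,marx2026,ban2026}. The second takes differences symmetrically around the date of selection, which is valid if time effects are additive and the expected outcome path is the same forwards and backwards \citep{heckman1985,chabe2015}. The third uses outcomes from other periods as proxies for the fixed effect \citep{hu2012,sasaki2015,deaner2018,ishimaru2026}. It is nonparametric and works in short panels, but it restricts serial dependence and requires completeness conditions, which in effect limit the dimension of the fixed effect. The fourth learns about the fixed effect from a pre-treatment history whose length tends to infinity \citep{arkhangelsky2023,zhang2026}.

In this paper, we identify the effect on a continuous outcome with none of these devices. We assume instead that the untreated rank of a unit in the population is stationary given its fixed effect. This is a dynamic version of the assumption behind changes-in-changes \citep{athey2006}, and it leaves the outcome distribution free to change over time. Suppose that treatment depends on the fixed effect and on $L$ lagged outcomes. Under positivity, smoothness and tail conditions, Theorem \ref{thm:id} identifies the counterfactual distribution of the treated from $L+1$ pre-treatment periods, whatever the dimension of the fixed effect. Proposition \ref{prop:nec} shows that $L$ periods are not enough. Theorem \ref{thm:rate} shows that the minimax rate is $n^{-2/5}$ in a Lipschitz model with $L=1$, overlap and a bounded outcome. Stationarity is a real restriction that several of the papers above avoid, so our model and theirs are not nested.

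The argument starts from a simple observation. If the rank of a unit does not change, then its chance of treatment would have been the same had the decision been made one period earlier or later. The frequency of such units in the control group is therefore the same before and after treatment. Units with unchanged \emph{regressors}, called stayers, are a familiar tool in panel data \citep{honore2000,hoderlein2012}, and \citet{graham2012} use them to recover time effects. Our stayers are defined by the \emph{outcome}. We cannot tell who they are after treatment without knowing the counterfactual distribution, and this turns the equality of frequencies into an equation for that distribution.

\section{Setup}

\subsection{Design and estimands}

We use the two-group design of \citet{ding2019} with more pre-treatment periods. Fix $L\geq1$. We observe $n$ independent and identically distributed units in periods $s=-L,\ldots,0,1$. Units with $G=1$ are treated in period $1$, and units with $G=0$ are never treated. Let $p_g=\pr(G=g)>0$. With potential outcomes $Y_s(1)$ and $Y_s(0)$, the observed outcomes are $Y_s=Y_s(0)$ for $s\leq0$ and $Y_1=Y_1(G)$. We condition implicitly on any baseline covariates. The target is the counterfactual distribution
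\[
F^*(y)=\pr\{Y_1(0)\leq y\mid G=1\}.
\]
It determines the quantile effects on the treated. When the means exist, it also determines $\mu_0=E\{Y_1(0)\mid G=1\}$ and the average effect $\tau_\att=E(Y_1\mid G=1)-\mu_0$.

Let $F_s$ be the distribution function of $Y_s(0)$ in the whole population, which we assume throughout to be continuous. The rank $U_s=F_s\{Y_s(0)\}$ is uniform on $(0,1)$. The data reveal $F_s$ for $s\leq0$ but not $F_1$, so $U_1$ is unknown even for the controls. Define
\[
H(y)=\pr(Y_1\leq y\mid G=0),\qquad \psi(u)=\pr(U_1\leq u\mid G=0).
\]
Then $H=\psi\circ F_1$. In words, $\psi$ converts a rank in the population into the observable rank $V=H(Y_1)$ among the controls. Because $F_1=p_0H+p_1F^*$, a strictly increasing $\psi$ gives
\begin{equation}\label{eq:cf}
F^*(y)=\frac{\psi^{-1}\{H(y)\}-p_0H(y)}{p_1}.
\end{equation}
The task is therefore to identify $\psi$.

\subsection{Fixed effects and lagged dependent variables}

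Let $A$ be an unobserved fixed effect with values in any standard Borel space.

\begin{assumption}[Selection]\label{as:sel}
$\pr(G=1\mid A,U_{-L},\ldots,U_1)=e_A(U_{1-L},\ldots,U_0)$ for an unknown function $e_A$.
\end{assumption}

Each unit may have its own rule for responding to its last $L$ outcomes, and the rule may be deterministic. Given $A$ and those outcomes, treatment depends neither on $Y_1(0)$ nor on the oldest outcome $Y_{-L}$.

\begin{assumption}[Rank stationarity]\label{as:stat}
Given $A$, the vectors $(U_{-L},\ldots,U_0)$ and $(U_{1-L},\ldots,U_1)$ have the same distribution.
\end{assumption}

\begin{assumption}[Continuity]\label{as:cont}
This conditional distribution has a continuous density $k_A$ on $(0,1)^{L+1}$, whose maximum over each compact subset has finite expectation.
\end{assumption}

Assumption \ref{as:stat} holds if $Y_s(0)=h_s(Z_s)$, where the $h_s$ are unknown strictly increasing functions and $Z_s$ is any process that is stationary given $A$. A special case is the linear model in the discussion of \citet{ding2019}, $Y_s(0)=A+\lambda_s+\beta Y_{s-1}(0)+\varepsilon_s$, when the deviations from the common trend are in steady state. None of the three assumptions depends on the scale of the outcome.

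If $e_A$ does not vary with the lagged outcomes, then $U_0$ and $U_1$ have the same distribution within each group. Changes-in-changes, the scale-free form of difference-in-differences, is then valid. If $e_A$ does not vary with $A$, then ignorability holds given the lagged outcomes. We impose neither restriction.

\section{Theory}

\subsection{Additive time effects}\label{sec:add}

To motivate the general result, take $L=1$ and $Y_s(0)=\lambda_s+Z_s$ with $Z_s$ stationary given $A$, and view $e_A$ as a function of $Z_0$. Symmetric difference-in-differences compares period $1$ with period $-1$. Its bias is
\[
\frac{E\{e_A(Z_0)(Z_1-Z_{-1})\}}{p_0p_1}=\frac{E\{e_A(Z_0)Z_1-e_A(Z_1)Z_0\}}{p_0p_1}.
\]
The bias vanishes if $e_A$ is linear or if $(Z_0,Z_1)$ is exchangeable given $A$. This is essentially the symmetry argument of \citet{heckman1985} and \citet{chabe2015}. It fails in general when selection is nonlinear and outcomes fall abruptly but recover slowly. However, the expression inside the last expectation is zero on the event $Z_0=Z_1$, for every selection rule and every process. We now show that this event carries enough information to identify the counterfactual, even without additivity.

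\subsection{Nonparametric identification}

The following lemma compares the frequencies of stayers in two overlapping windows. All proofs are in the appendix.

\begin{lemma}\label{lem:stay}
Under Assumptions \ref{as:sel}--\ref{as:cont}, every interval $I\subset(0,1)$ of length $\delta$ satisfies
\[
\big|\pr(G=0;\ U_{-L},\ldots,U_0\in I)-\pr(G=0;\ U_{1-L},\ldots,U_1\in I)\big|
\leq\delta^{L+1}E\{\osc(e_A)\osc(k_A)\},
\]
where $\osc$ is the supremum minus the infimum, over $I^L$ for $e_A$ and over $I^{L+1}$ for $k_A$.
\end{lemma}

Both probabilities are typically of order $\delta^{L+1}$, and their difference is of smaller order as $I$ shrinks to an interior point. To express the limit in observable terms, let $f$ be the density of $(U_{-L},\ldots,U_0)$ given $G=0$, and let $q$ be the density of $(U_{1-L},\ldots,U_0,V)$ given $G=0$. Write $\uu=(u,\ldots,u)$, with the length determined by the context. Consider the equation
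\begin{equation}\label{eq:ode}
\phi'(u)=\frac{f(\uu)}{q\{\uu,\phi(u)\}},\qquad \phi(0)=0,\quad\phi(1)=1 .
\end{equation}
A \emph{solution} is an absolutely continuous, strictly increasing function on $[0,1]$ that has these end values and satisfies the differential equation almost everywhere. We need two conditions, both of which concern only the distribution of the observed data.

\begin{condition}[Positivity and smoothness]\label{c:reg}
On each compact subset of $(0,1)^{L+1}$, $f$ is bounded, $q$ is bounded away from zero, and $q$ is Lipschitz in its last argument uniformly in the others. For almost every $u$, $f$ is positive and continuous at $\uu$, and $q$ is continuous at $(\uu,v)$ for all $v\in(0,1)$.
\end{condition}

Condition \ref{c:reg} allows the densities to jump at eligibility cutoffs and to be unbounded near the boundary.

\begin{condition}[Tail reversion]\label{c:tail}
For some solution $\phi$ of \eqref{eq:ode}, some $u_*\in(0,1/2)$ and some positive, continuous and integrable function $w$ on $(0,1)$,
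\[
\frac{q(\uu,v)}{w(v)}\leq\frac{q\{\uu,\phi(u)\}}{w\{\phi(u)\}}
\]
whenever $u<u_*$ and $v<\phi(u)$, and whenever $u>1-u_*$ and $v>\phi(u)$.
\end{condition}

To interpret Condition \ref{c:tail}, take $\phi=\psi$ and let $W(v)=\int_0^vw$. Then $q/w$ is the density of the controls when the last outcome is measured as $W(V)$. The condition asks for some bounded scale on which a control unit at an extreme rank is at least as likely to stay there as to move to any given, more extreme rank. If $\log q$ is Lipschitz in $v$ on the whole cube with constant $C$, the inequality holds for every solution with $w(v)=\exp(C|v-1/2|)$. Section \ref{sec:ex} verifies it for autoregressions with unbounded support.

\begin{theorem}\label{thm:id}
Suppose that Assumptions \ref{as:sel}--\ref{as:cont} and Condition \ref{c:reg} hold.
\begin{enumerate}
\item[(a)] The function $\psi$ is a solution of \eqref{eq:ode}. Two solutions that agree at one point of $(0,1)$ are identical.
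\item[(b)] If Condition \ref{c:tail} also holds, then $\psi$ is the only solution, and $F^*$ is identified by \eqref{eq:cf}. In particular, $\tau_\att$ is identified whenever it exists.
\end{enumerate}
\end{theorem}

With $L=1$, Theorem \ref{thm:id} adds a single period to the design of \citet{ding2019}. Under its hypotheses, \eqref{eq:cf} agrees with changes-in-changes or with lagged-dependent-variable adjustment whenever that method is valid, and it remains correct when neither is. It thus reveals whether the true effect lies inside the bracket and, if not, on which side. We never recover $e_A$, $k_A$ or the distribution of $A$, which is why the dimension of $A$ plays no role.

Without Condition \ref{c:tail}, part (a) still determines $F^*$ up to the single number $\psi(1/2)$. The model is also refutable: since $U_1$ is uniform, \eqref{eq:ode} must have a solution whose derivative is at most $1/p_0$.

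The extra period cannot be dispensed with.

\begin{proposition}\label{prop:nec}
For every $L\geq1$, there is a family of models satisfying Assumptions \ref{as:sel}--\ref{as:cont} and Conditions \ref{c:reg} and \ref{c:tail}, with $1/4\leq e_A\leq3/4$, in which the distribution of $(G,Y_{1-L},\ldots,Y_1)$ is fixed while $\tau_\att$ ranges over an open interval containing zero.
\end{proposition}

The theorem can be applied repeatedly. Suppose that the panel runs to period $T$, that treatment starts at an observed date $S\in\{1,\ldots,T,\infty\}$, and that $Y_s=Y_s(0)$ for $s<S$.

\begin{corollary}\label{cor:stag}
Suppose that, for each $s=1,\ldots,T$, the hypotheses of Theorem \ref{thm:id}(b) hold for periods $-L,\ldots,s$, with $G=1(S\leq s)$ and $L+s-1$ lags. Then the distribution of $Y_s(0)$ given $S\leq s$ is identified for each $s$.
\end{corollary}

In Corollary \ref{cor:stag}, each adoption decision may depend on $A$ and on all past outcomes in the panel except the first, by a rule that changes over time. The conclusion concerns all units treated by period $s$, not each adoption cohort separately.

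\subsection{Estimation and the optimal rate}\label{sec:est}

Take $L=1$. Lemma \ref{lem:stay} suggests choosing class boundaries for the last period so that the diagonal of the control group's mobility table stays the same.
\begin{enumerate}
\item In each of periods $-1$ and $0$, divide all $n$ units into $K$ classes at the sample quantiles of orders $j/K$. Let $N_j$ be the number of controls who are in class $j$ in both periods.
\item Set $c_0=-\infty$. For $j=1,\ldots,K-1$, let $c_j$ be the smallest $c\geq c_{j-1}$ such that at least $N_j$ of the controls in class $j$ of period $0$ have $c_{j-1}<Y_1\leq c$. Set $c_j=\infty$ if there is no such $c$.
\item Let $\hat H$ be the empirical version of $H$. Define $\hat\psi$ by linear interpolation of $\hat\psi(0)=0$, $\hat\psi(j/K)=\hat H(c_j)$ and $\hat\psi(1)=1$, and let $\hat\psi^{-1}(v)=\min\{u:\hat\psi(u)\geq v\}$.
\end{enumerate}
Substituting $\hat\psi^{-1}$, $\hat H$ and the sample proportions into \eqref{eq:cf} gives $\hat F^*$. For outcomes in $[0,1]$, let $\hat\tau$ be the treated sample mean of $Y_1$ minus $\int_0^1\{1-\hat F^*(y)\}\dd y$.

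Fix $B\geq4$. Let $\mathcal P_B$ be the class of models with $L=1$ and outcomes in $[0,1]$ that satisfy Assumptions \ref{as:sel}--\ref{as:cont}, and in which, almost surely, $e_A$ and $k_A$ are Lipschitz with constant $B$, $1/B\leq e_A\leq1-1/B$, and $k_A\geq1/B$.

\begin{theorem}\label{thm:rate}
(a) With $K=\lceil n^{1/5}\rceil$, uniformly over $\mathcal P_B$,
\[
\sup_y|\hat F^*(y)-F^*(y)|+|\hat\tau-\tau_\att|=O_p(n^{-2/5}).
\]
(b) There is $c>0$ such that, for all large $n$, every estimator $\tilde\tau$ satisfies
\[
\sup_{\mathcal P_B}\pr(|\tilde\tau-\tau_\att|\geq cn^{-2/5})\geq1/4 .
\]
\end{theorem}

The product in Lemma \ref{lem:stay} explains the exponent. Two Lipschitz functions yield a bias of order $K^{-2}$, and the number of stayers is of order $n/K$. The rate is the one familiar from regression discontinuity designs, and it does not deteriorate with the dimension of $A$. Part (b) shows that uniform root-$n$ estimation requires further assumptions.

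\section{Examples}\label{sec:ex}

\subsection{Unit-specific nonlinear dynamics}

Let $Y_s(0)=h_s(Z_s)$ with $h_s$ strictly increasing, and let $Z_s$ be stationary given $A$ with
\[
Z_{s+1}=m_A(Z_s)+\sigma_A\varepsilon_{s+1}.
\]
Suppose that $m_A$ is continuous, $|m_A(z)|\leq C+\beta|z|$ with $0\leq\beta<1$, and $0<\sigma_-\leq\sigma_A\leq\sigma_+$. The errors are independent of $A$ and of the past. Their common density $p_\varepsilon$ is positive and bounded, has a bounded continuous derivative, and satisfies $\operatorname{sign}(x)(\log p_\varepsilon)'(x)\leq-c<0$ for large $|x|$. Skewed errors are allowed, so the process need not be reversible. The fixed effect includes the whole function $m_A$.

Take any $L$ and any continuous selection rule $e_A<1$. On the scale of $Z$, the conditional densities are positive, continuous and uniformly bounded, with bounded derivatives in the last coordinate. This gives Assumption \ref{as:cont} and Condition \ref{c:reg}. The control density of $(Z_{1-L},\ldots,Z_0,Z_1)$ at $(z,\ldots,z,z')$ is a mixture of the functions $p_\varepsilon[\{z'-m_A(z)\}/\sigma_A]$, with weights free of $z'$. For large $z$, each of these functions times $\exp(cz'/\sigma_+)$ is non-increasing in $z'\geq z$. The lower tail is analogous. Hence Condition \ref{c:tail} holds for $\psi$ and the bounded scale with derivative $\exp(-c|z|/\sigma_+)$, and Theorem \ref{thm:id} identifies $F^*$.

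\subsection{Gaussian fixed effects and logistic selection}

The fixed effect can also shift the outcome by an unbounded amount. Take $L=1$ and $Y_s(0)=h_s(Z_s)$ again. Let $(A,Z_{-1},Z_0,Z_1)$ be nondegenerate Gaussian, with $Z_s$ standardized and stationary given $A$, and let $\varrho$ be the correlation of $Z_0$ and $Z_1$. Let the log odds of treatment be linear in $(A,Z_0)$. The control density of $(Z_0,Z_1)$ at $(z,z')$ is proportional to the bivariate normal density times $E(1-e_A\mid Z_0=z,Z_1=z')$. Because $\log(1-e_A)$ is Lipschitz in $A$, its logarithmic derivative in $z'$ is $-(z'-\varrho z)/(1-\varrho^2)$ plus a bounded term. This is below $-1$ for $z'\geq z$ and large $z$, and the lower tail is analogous. Condition \ref{c:tail} holds for the scale with derivative $\exp(-|z|)$. The remaining hypotheses follow from the smoothness and positivity of Gaussian densities.

\subsection{A bracket that misses the effect}

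Let $A$ be uniform on $(0,1)$ and $|\theta|<1$. Given $A$, let the ranks form a stationary Markov chain with
\[
k_A(u,u')=1+\theta\sin\{2\pi(u'-u+A)\},\qquad e_A(u)=\tfrac12-\tfrac14\cos\{2\pi(u-A)\}.
\]
Set $Y_s=U_s$ for $s\leq0$, $Y_1(0)=U_1+\theta\{1-\cos(2\pi U_1)\}/(8\pi)$ and $Y_1(1)=1/2$. This is the case $L=1$ in the proof of Proposition \ref{prop:nec}. Each of $Y_{-1}$ and $Y_0$ is uniform in both groups, so the pre-treatment trends are exactly parallel. Among the controls, $Y_1$ is uniform and independent of $Y_0$. Difference-in-differences from either baseline, changes-in-changes and adjustment for $Y_0$ therefore all report an average effect of zero. The true effect is $-\theta/(4\pi)$. Equation \eqref{eq:ode} recovers it, because $q=1$ and $f(u,u)=1+(\theta/4)\sin(2\pi u)$.

\section{Discussion}

We showed that, with stationary ranks and under regularity and tail conditions, selection on both fixed effects and lagged outcomes can be handled with one more pre-treatment period than the selection rule uses. In large panels with continuous outcomes, the estimator of Section \ref{sec:est} can be reported alongside the two usual ones. Substantive knowledge remains essential. Assumption \ref{as:stat} rules out unit-specific trends in rank, and Assumption \ref{as:sel} rules out selection on advance knowledge of the next shock.

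Three questions remain. First, discrete outcomes do not reveal ranks, and we expect only bounds in that case, as in \citet{athey2006}. Second, Theorem \ref{thm:rate} covers one lag and bounded rank densities. We have not established rates for the first two examples, or a limiting distribution. Third, we have not determined whether every solution of \eqref{eq:ode} with derivative at most $1/p_0$ corresponds to a model when Condition \ref{c:tail} fails.

\appendix
\section*{Appendix: Proofs}

\noindent{\it Proof of Lemma \ref{lem:stay}.}
Write $x=(x_0,\ldots,x_L)$. By Assumptions \ref{as:sel} and \ref{as:stat}, the two probabilities given $A$ are
\[
\int_{I^{L+1}}\{1-e_A(x_1,\ldots,x_L)\}k_A(x)\,\dd x,\qquad
\int_{I^{L+1}}\{1-e_A(x_0,\ldots,x_{L-1})\}k_A(x)\,\dd x .
\]
The function $e_A(x_0,\ldots,x_{L-1})-e_A(x_1,\ldots,x_L)$ integrates to zero over $I^{L+1}$. The difference of the two probabilities is therefore
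\[
\int_{I^{L+1}}\{e_A(x_0,\ldots,x_{L-1})-e_A(x_1,\ldots,x_L)\}\Big\{k_A(x)-\inf_{I^{L+1}}k_A\Big\}\dd x .
\]
Bound each factor by its oscillation and average over $A$. \qed

\bigskip
\noindent{\it Proof of Theorem \ref{thm:id}.}
(a) Since $U_1$ is uniform, $\psi$ is Lipschitz with constant $1/p_0$, $\psi(0)=0$ and $\psi(1)=1$. Take $u\in(0,1)$ at which $\psi$ is differentiable and the second sentence of Condition \ref{c:reg} applies; almost every $u$ qualifies. Let $I=(u,u+\delta]$ with $\delta\downarrow0$. By Assumption \ref{as:cont} and dominated convergence, $E\{\osc(k_A)\}\to0$. As $\osc(e_A)\leq1$, Lemma \ref{lem:stay} gives
\begin{equation}\label{eq:lim}
\delta^{-L-1}\pr(U_{1-L},\ldots,U_1\in I\mid G=0)\longrightarrow f(\uu)>0 .
\end{equation}
In particular, $\psi(u+\delta)>\psi(u)$ for all small $\delta$. Such $u$ are dense, so $\psi$ is strictly increasing and maps $(0,1)$ onto itself. Since $V=\psi(U_1)$ for the controls, the left side of \eqref{eq:lim} equals
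\[
\delta^{-L-1}\int_{I^L}\int_{\psi(u)}^{\psi(u+\delta)}q(x,v)\,\dd v\,\dd x ,
\]
which converges to $q\{\uu,\psi(u)\}\psi'(u)$. Thus $\psi$ is a solution.

On a compact subinterval of $(0,1)$, any two solutions $\phi$ and $\tilde\phi$ take values in a compact subinterval of $(0,1)$. By Condition \ref{c:reg}, $f(\uu)/q(\uu,v)$ is Lipschitz in $v$ there, uniformly in $u$. Hence $|\phi'-\tilde\phi'|\leq C|\phi-\tilde\phi|$ almost everywhere on the subinterval. If the solutions agree at one of its points, Gronwall's inequality shows that they agree on all of it.

(b) Let $\phi$ be as in Condition \ref{c:tail}, and suppose that $\tilde\phi$ is a different solution. By (a) and continuity, either $\tilde\phi<\phi$ on $(0,1)$ or $\tilde\phi>\phi$ on $(0,1)$. In the first case, for almost every $u<u_*$,
\begin{equation}\label{eq:comp}
(W\circ\tilde\phi)'(u)=f(\uu)\frac{w\{\tilde\phi(u)\}}{q\{\uu,\tilde\phi(u)\}}
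\geq f(\uu)\frac{w\{\phi(u)\}}{q\{\uu,\phi(u)\}}=(W\circ\phi)'(u).
\end{equation}
Both compositions are locally absolutely continuous on $(0,1)$, and both tend to zero at $0$ because $w$ is integrable. Integration gives $W\{\tilde\phi(u_*)\}\geq W\{\phi(u_*)\}$, a contradiction. In the second case, \eqref{eq:comp} holds for almost every $u>1-u_*$. Both compositions tend to $W(1)<\infty$ at $1$, so integration gives $W\{\tilde\phi(1-u_*)\}\leq W\{\phi(1-u_*)\}$, again a contradiction. The solution is therefore unique, and it equals $\psi$ by (a).

Finally, two versions of a density agree at any point where both are continuous. Hence, up to a null set of $u$, equation \eqref{eq:ode} is determined by $F_{-L},\ldots,F_0$ and the joint distribution of the control outcomes. These identify $\psi$, then $F_1=\psi^{-1}\circ H$, and then $F^*$. \qed

\bigskip
\noindent{\it Proof of Proposition \ref{prop:nec}.}
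Let $A$ be uniform on $(0,1)$ and $|\theta|<1$. With $t=x_0+\cdots+x_{L-1}$, define
\[
k_A(x_0,\ldots,x_L)=1+\theta\sin\{2\pi(x_L-t+A)\},\qquad
e_A(x_0,\ldots,x_{L-1})=\tfrac12-\tfrac14\cos\{2\pi(t-A)\}.
\]
The integral of $k_A$ over $x_L$ is one, and so is its integral over $x_0$. Thus $k_A$ is the transition density of a Markov chain of order $L$ that preserves the uniform distribution on $(0,1)^L$. Let the ranks given $A$ be this stationary chain, and draw $G$ according to Assumption \ref{as:sel}. Assumptions \ref{as:sel}--\ref{as:cont} then hold. Averaging over $A$ gives
\[
E\{k_A(x)\}=1,\qquad E[\{1-e_A(x_0,\ldots,x_{L-1})\}k_A(x)]=\tfrac12\{1+(\theta/4)\sin(2\pi x_L)\}.
\]
So $p_0=1/2$, and $U_{1-L},\ldots,U_0$ are independent uniforms, independent of $G$. Among the controls, $U_1$ is independent of them and has distribution function $\psi(u)=u+\theta\{1-\cos(2\pi u)\}/(8\pi)$.

Set $Y_s=U_s$ for $s\leq0$, $Y_1(0)=\psi(U_1)$ and $Y_1(1)=1/2$. The distribution of $(G,Y_{1-L},\ldots,Y_1)$ is then free of $\theta$. We have $q=1$, and $f$ is continuous and positive, so Conditions \ref{c:reg} and \ref{c:tail} hold with $w=1$. The population mean of $Y_1(0)$ is $1/2+\theta/(8\pi)$ and its control mean is $1/2$. Hence $\tau_\att=-\theta/(4\pi)$. \qed

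\bigskip
\noindent{\it Proof of Corollary \ref{cor:stag}.}
Suppose that $F_{-L},\ldots,F_{s-1}$ are identified, as they are for $s=1$. The untreated outcomes through period $s$ are observed for the units with $S>s$. By the last paragraph of the proof of Theorem \ref{thm:id}, these ingredients identify $F_s$ and the distribution of $Y_s(0)$ given $S\leq s$. The result follows by induction. \qed

\bigskip
\noindent{\it Proof of Theorem \ref{thm:rate}(a).}
The constants $C$, $C_1$, $C_2$ and those implicit in $O(\cdot)$ depend only on $B$. Put $\delta=1/K$, $a_j=j\delta$ and $I_j=(a_{j-1},a_j]$, and note that $(n\delta)^{-1/2}\leq C\delta^2$. Fix a large $M$, put $r=M\delta^2$, and take $n$ so large that $r\leq\delta/4$.

Almost surely there are no ties, and the untreated outcomes in each period are ordered as their ranks. Class $j$ of period $s$ therefore corresponds to an interval $\hat I_{s,j}$ of ranks, whose endpoints are uniform sample quantiles, $0$ or $1$. By the Dvoretzky--Kiefer--Wolfowitz inequality, with probability tending to one all these endpoints are within $\delta^2$ of those of $I_j$. Call this event $\mathcal E$. Let $b_j=F_1(c_j)$. The main step is to show that $b_j$ is close to $a_j$.

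\emph{Step 1: population counts.} For intervals $I$ and $J$, let
\[
R_s(I,J)=\pr(G=0,\ U_{s-1}\in I,\ U_s\in J),\qquad s=0,1 .
\]
The densities of $R_0$ and $R_1$ at $(u,u')$ are $E[\{1-e_A(u')\}k_A(u,u')]$ and $E[\{1-e_A(u)\}k_A(u,u')]$. Both are Lipschitz and lie in $[B^{-2},C]$, and they have a common value $d_j$ at $(a_j,a_j)$. Lemma \ref{lem:stay} gives
\begin{equation}\label{eq:bias}
R_1(I_j,I_j)-R_0(I_j,I_j)=O(\delta^4).
\end{equation}
Suppose that the endpoints of $I$ and $J$ are within $t\leq\delta$ of those of $I_j$. The symmetric difference of $I\times J$ and $I_j\times I_j$ has area $O(\delta t)$, and on it both densities equal $d_j+O(\delta)$. Therefore
\begin{equation}\label{eq:lin}
R_s(I,J)-R_s(I_j,I_j)=d_j(|I||J|-\delta^2)+O(\delta^2t).
\end{equation}

\emph{Step 2: sampling errors.} Let $\hat R_s$ be the empirical version of $R_s$, and let $Q_s=\hat R_s-R_s$. Define
\[
\xi_j=Q_1(I_j,I_j)-Q_0(I_j,I_j),\qquad
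\Omega_j=\sum_{s=0}^1\sup_{I,J}|Q_s(I,J)-Q_s(I_j,I_j)|,
\]
where the supremum is over intervals with endpoints within $r$ of those of $I_j$. We use the following maximal inequality \citep[Theorems 2.6.7 and 2.14.1]{vdv1996}. For a pointwise measurable VC-subgraph class with envelope $\Phi$, the expected supremum of the absolute difference between sample and population means is at most $\{E(\Phi^2)/n\}^{1/2}$ times a constant that depends only on the VC index.

The classes defining $\Omega_j$ have bounded VC index and envelopes with $E(\Phi^2)\leq C\delta r$. For each $s$, the functions
\[
\sum_{j\leq l}1(G=0,\ U_{s-1}\in I_j,\ U_s\in I_j)/(d_j\delta),\qquad l=1,\ldots,K,
\]
increase with $l$. They therefore form a class of bounded VC index, whose envelope has $E(\Phi^2)\leq C/\delta$. Consequently
\[
E(\Omega_j)\leq C(\delta r/n)^{1/2},\qquad
E\max_l\Big|\sum_{j\leq l}\frac{\xi_j}{d_j\delta}\Big|\leq C(n\delta)^{-1/2},\qquad
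E|\xi_j|\leq C\delta n^{-1/2},
\]
where the last bound follows from the variance of $\xi_j$. Hence
\[
D=\delta^2+\max_l\Big|\sum_{j\leq l}\frac{\xi_j}{d_j\delta}\Big|+\sum_{j=1}^K\big(|\xi_j|+\Omega_j/\delta\big)
\]
satisfies $E(D)\leq CM^{1/2}\delta^2$. By Markov's inequality, $D\leq M^{-1/4}r$ with probability at least $1-CM^{-1/4}$. We work on the intersection of this event with $\mathcal E$.

\emph{Step 3: the recursion.} Let $\hat a_j$ be the right endpoint of $\hat I_{-1,j}$, let $\hat a_0=0$, and put $\Delta_j=b_j-\hat a_j$, so that $\Delta_0=0$. For $1\leq j<K$, define
\[
\Lambda_j(x)=\frac{\hat R_1\{\hat I_{0,j},(b_{j-1},\hat a_j+x]\}-\hat R_0(\hat I_{-1,j},\hat I_{0,j})}{d_j|\hat I_{0,j}|}.
\]
The second term in the numerator is $N_j/n$. If $|x|\leq r/2$ and $|\Delta_{j-1}|\leq r/2$, all endpoints here are within $r$ of those of $I_j$. Then \eqref{eq:bias}, \eqref{eq:lin} and $|\hat I_{0,j}|=\delta+O(\delta^2)$ give
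\begin{equation}\label{eq:rec}
\Lambda_j(x)=x-\Delta_{j-1}+\frac{\xi_j}{d_j\delta}
+O\big(\delta^3+\delta|x|+\delta|\Delta_{j-1}|+|\xi_j|+\Omega_j/\delta\big).
\end{equation}

We prove by induction that $\Lambda_j(\Delta_j)=0$ and $|\Delta_j|\leq C_1D$, with $C_1$ specified below. Suppose that this holds for all indices below $j$. Since $|\xi_j|/(d_j\delta)\leq2D$, \eqref{eq:rec} shows that $\Lambda_j(\pm r/2)$ differs from $\pm r/2$ by at most $(C_1+C)M^{-1/4}r+C\delta r$. For large $M$ and $n$, it follows that $\Lambda_j(-r/2)<0<\Lambda_j(r/2)$. The count defining $c_j$ increases in unit steps, so $|\Delta_j|\leq r/2$ and $\Lambda_j(\Delta_j)=0$. Summing \eqref{eq:rec} at these zeros gives
\[
|\Delta_l|\leq C_2D+C_2\delta\sum_{i\leq l}|\Delta_i|,\qquad l\leq j .
\]
When $C_2\delta\leq1/2$, the discrete Gronwall inequality yields $|\Delta_j|\leq2C_2\exp(2C_2)D$. This completes the induction with $C_1=2C_2\exp(2C_2)$, which does not depend on $M$. In particular, $\max_{j<K}|b_j-a_j|\leq r$. Since $M$ can be arbitrarily large, this maximum is $O_p(\delta^2)$ uniformly over $\mathcal P_B$.

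\emph{Step 4: the estimator.} The derivative $\psi'$ is a marginal density of $R_1/p_0$, so it is Lipschitz and lies in $[B^{-2},C]$. We have $H(c_j)=\psi(b_j)$ and $\sup|\hat H-H|=O_p(n^{-1/2})$, and linear interpolation of $\psi$ has error $O(\delta^2)$. Hence $\sup|\hat\psi-\psi|=O_p(\delta^2)$. Because $\hat\psi\{\hat\psi^{-1}(v)\}=v$, also $\sup|\hat\psi^{-1}-\psi^{-1}|\leq B^2\sup|\hat\psi-\psi|$. The sample proportions and the treated mean have errors $O_p(n^{-1/2})$, and $p_0,p_1\geq1/B$. The result follows from \eqref{eq:cf} and integration over $[0,1]$. \qed

\bigskip
\noindent{\it Proof of Theorem \ref{thm:rate}(b).}
We construct two models that can be told apart essentially only from the controls whose rank changes by at most $\delta=n^{-1/5}$, modulo one. Take $n$ so large that $\delta\leq1/8$, and write $\chi(t)=\exp(2\pi\mathrm it)$. Integrals of periodic functions are over one period.

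Fix a smooth even function $\kappa_0$ supported in $[-1,1]$, with $\kappa_0(0)=1$ and integral zero. Let $\kappa$ have period one, with $\kappa(t)=\kappa_0(t/\delta)/\cos(2\pi t)$ for $|t|\leq\delta$ and $\kappa(t)=0$ for $\delta<|t|\leq1/2$. Then $\kappa$ is even, and
\[
\kappa(0)=1,\qquad|\kappa|\leq C,\qquad|\kappa''|\leq C/\delta^2,\qquad\int\chi\kappa=0,\qquad\int\kappa^2\leq C\delta .
\]
Let $\theta$ be either $0$ or $\gamma\delta^2$, where $\gamma>0$ is a small constant, and define the periodic function
\[
\rho(t)=-8\mathrm i\theta\,\frac{1-\kappa(t)}{\chi(-t)-1},\qquad\rho(0)=0 .
\]
For $|t|\leq1/2$, we have $|\chi(-t)-1|\geq4|t|$, $|1-\kappa(t)|\leq C\min(1,t^2/\delta^2)$ and $|\kappa'(t)|\leq C|t|/\delta^2$. Hence $|\rho|\leq C\gamma\delta$, and $\rho$ is Lipschitz with constant $C\gamma$. Moreover, $\int(1-\chi)\rho=-8\mathrm i\theta\int\chi(1-\kappa)=0$.

Let $A=(\omega_1,\omega_2)$ be a pair of complex numbers of modulus one, and put
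\[
\eta_A(u)=\re\{\omega_1\chi(-u)+\omega_2\},\qquad
\zeta_A(u,u')=\re[\{\omega_1-\omega_2\chi(u')\}\rho(u'-u)].
\]
Because $\int\chi\rho=\int\rho$, the two marginals of $\zeta_A$ coincide:
\[
\int\zeta_A(u,u')\,\dd u'=\int\zeta_A(u',u)\,\dd u'=\re\Big[\{\omega_1-\omega_2\chi(u)\}\int\rho\Big]=:\nu_A(u).
\]
Let $\langle\cdot\rangle$ denote the average over independent uniform $\omega_1$ and $\omega_2$. The averages of $\eta_A$, $\zeta_A$ and $\nu_A$ vanish. Give $(A,U_{-1},U_0,U_1)$ the density
\[
1+\zeta_A(u_{-1},u_0)+\zeta_A(u_0,u_1)-\nu_A(u_0)
\]
with respect to the product of uniform distributions. It is positive for small $\gamma$, and each $U_s$ is uniform. Integrating out $u_1$ or $u_{-1}$ shows that Assumption \ref{as:stat} holds with $k_A=(1+\zeta_A)/(1+\int\nu_A)$. Draw $G$ according to Assumption \ref{as:sel} with $e_A=1/2-\eta_A/8$, which lies in $[1/4,3/4]$. For small $\gamma$, the functions $e_A$ and $k_A$ meet the requirements of $\mathcal P_B$.

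The identity $\langle\re(\omega_lx)\re(\omega_ly)\rangle=\re(\bar xy)/2$ gives
\[
\langle\eta_A(z)\zeta_A(u,u')\rangle=\tfrac12\re[\{\chi(z)-\chi(u')\}\rho(u'-u)].
\]
This is zero at $z=u'$, so that $\langle\eta_A(u')\nu_A(u')\rangle=0$ as well. At $z=u$, it equals $4\theta\sin(2\pi u')\{1-\kappa(u'-u)\}$. The density of $(U_{-1},U_0,U_1)$ on the event $G=0$ is therefore $g(u_0,u_1)/2$, where
\[
g(u,u')=1+\theta\sin(2\pi u')\{1-\kappa(u'-u)\}.
\]
Since $\int\chi\kappa=0$, we have $\int g(u,u')\,\dd u'=1$. Thus $p_0=1/2$, and the distribution of $(G,U_{-1},U_0)$ is free of $\theta$. Integrating over $u$ instead gives $\psi'(u')=1+\theta(1-\bar\kappa)\sin(2\pi u')$, where $\bar\kappa=\int\kappa=O(\delta)$.

Set $Y_s=U_s$ for $s\leq0$, $Y_1(0)=\psi(U_1)$ and $Y_1(1)=1/2$. Both models then belong to $\mathcal P_B$. The control mean of $Y_1$ is $1/2$, and the population mean of $Y_1(0)$ is $1/2+\theta(1-\bar\kappa)/(2\pi)$. Hence $\tau_\att=-\theta(1-\bar\kappa)/\pi$, and the effects in the two models differ by at least $\gamma\delta^2/4$ for large $n$.

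For one observation, the chi-squared divergence of the model with $\theta=\gamma\delta^2$ from the model with $\theta=0$ is
\[
\frac12\iint\frac{\{g(u,u')-\psi'(u')\}^2}{\psi'(u')}\,\dd u\,\dd u'
\leq C\theta^2\int(\kappa-\bar\kappa)^2\leq C\gamma^2\delta^5=C\gamma^2/n .
\]
The Kullback--Leibler divergence for $n$ observations is therefore at most $C\gamma^2$. By Pinsker's inequality, the total variation distance is at most $1/2$ for small $\gamma$. Every test between the two models then errs with probability at least $1/4$ under one of them. Applying this to the test that picks the model whose effect is closer to $\tilde\tau$ proves the claim with $c=\gamma/8$. \qed

\end{document}
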